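# The Cost of Finding the Chebyshev Center of a Perturbed Simplex from Its Support Function

Claude

*Autonomous unpublished manuscript*

**Abstract**—A compact convex set $A\subset\mathbb R^n$, $n\geqslant3$, lies in a known ball and is given by a black box that returns its support points. Arkhipov's algorithm converges to the Chebyshev center of a perturbed simplex quadratically, but only locally. We ask how many queries are needed to obtain a trustworthy answer without an initial approximation. We give a randomized algorithm that is correct with high probability for every $A$. Its expected number of queries is at most a Laplace integral of the gap between $A$ and its Chebyshev ball, times a polynomial in $n$ and logarithmic factors. Two lower bounds, both at sufficiently small inverse-polynomial error, show that this is nearly optimal. For a hull of ellipsoids touching the Chebyshev sphere, with gap Hessians $H_j$ and quadratic growth constant $\mu$, the optimal cost of each individual instance is $\sum_j(\det H_j)^{-1/2}$, up to such factors and $\mu^{-1/2}$. For perturbed simplices whose pieces are strongly convex with radius at most $\rho<1$ times the Chebyshev radius, the worst-case cost is $(1-\rho)^{-(n-1)/2}$, up to such factors. Thus polynomially many queries suffice for this class exactly when $\rho=O(\ln n/n)$.

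*Keywords*: Chebyshev center, support function, oracle complexity, strongly convex set, particle method

## 1. INTRODUCTION

Let $A\subset\mathbb R^n$, $n\geqslant3$, be a compact convex set, and put $R(x)=\max_{a\in A}\|a-x\|$. The minimizer $x^0$ of $R$ is the Chebyshev center of $A$, and $t^0=R(x^0)$ is the Chebyshev radius. We fix the scale by assuming $A\subset B_2(0)$, where $B_r(x)$ is the closed ball with center $x$ and radius $r$. The set is accessible only through *queries*. A query $p\in\mathbb R^n$ returns a point
$$v(p)\in\arg\max_{a\in A}(p,a),$$
chosen by a measurable rule. This gives the value $h_A(p)=(p,v(p))$ of the support function and one of its subgradients.

Balashov [2, 3] reduces the problem to a linear program on a grid of directions, whose size is exponential in $n$. Arkhipov [1] avoids the grid by tracking $n+1$ local minima that approximate those of the gap function
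$$f(p)=(x^0,p)+t^0\|p\|-h_A(p)$$
on the unit sphere. His algorithm converges quadratically near the solution when $A$ is a *perturbed simplex*. This is the convex hull of $n+1$ sets that are $r$-strongly convex, $r<t^0$, and touch the Chebyshev sphere. (A set is $r$-strongly convex if it is an intersection of balls of radius $r$.) He also reports successful tests on hulls of ellipsoids for $n=100$. Missing minima are sought by random restarts, and no bound on the number of restarts is given.

This raises a question. *How many queries do these sets require when no initial approximation is available, and which feature of $A$ determines that number?*

The answer turns out to be curvature. Let $t^0=1$. At high accuracy, a contact with the Chebyshev sphere that has principal radii of curvature $r_1,\dots,r_{n-1}$ costs $\prod_i(1-r_i)^{-1/2}$ queries. We prove this as a lower bound for individual sets (Theorem 2). A single algorithm, which is told nothing about the structure of $A$ (Theorem 1), nearly attains the bound on hulls of touching ellipsoids (Theorem 3). It is also nearly optimal in the worst case on perturbed simplices (Theorem 4).

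Let us compare this with earlier work. For general convex bodies given by oracles, polynomial algorithms cannot approximate the circumradius within a factor $o(\sqrt{n/\ln n})$ [4]. A polytope with $N$ vertices can be learned to relative accuracy $\varepsilon$ with $(nN)^{\mathrm{poly}(1/\varepsilon)}$ queries [5]. If it is inscribed in a known sphere, it can be learned exactly with $N2^{O(\min(N,n))}$ queries [6]. Neither result covers curved sets. Instance-dependent bounds are known for certified Lipschitz optimization [7, 8], but there the upper and lower bounds differ by a factor exponential in the dimension. The inverse square root of a Hessian determinant appears in estimates of the cluster effect in branch and bound [9], also with a factor exponential in the dimension. A loss of that size would hide the quantity that we want to determine.

We will need the following notions. A point $u\in A$ with $\|u-x^0\|=t^0$ is a *contact point*. It is well known that $x^0$ is a convex combination of at most $n+1$ contact points $u_i$. Averaging $\|u_i-x\|^2$ with the same coefficients gives
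$$R(x)^2\geqslant\max_i\|u_i-x\|^2\geqslant(t^0)^2+\|x-x^0\|^2. \tag{1}$$
For $0<\varepsilon\leqslant1$, a pair $(x,t)$ is an *$\varepsilon$-solution* if $A\subset B_t(x)$ and $t^2\leqslant(t^0)^2+\varepsilon^2$. By (1), it satisfies $\|x-x^0\|\leqslant\varepsilon$ and $0\leqslant t-t^0\leqslant\varepsilon$. A randomized algorithm is *reliable* if, for every compact convex $A\subset B_2(0)$ and every rule $v$, it returns an $\varepsilon$-solution with probability at least $3/4$. Only queries are counted. Throughout, $g$ denotes a standard Gaussian vector in $\mathbb R^n$. All proofs are in the Appendix.

## 2. THE ALGORITHM AND ITS COMPLEXITY

Write $h^z(y)=h_A(y)-(z,y)$.

**Definition 1.** The *Laplace mass* of $A$ is
$$\Lambda=\Lambda(A)=\sup_{s\geqslant0}\ \mathsf E\exp\Big(h^{x^0}(\sqrt s\,g)-\frac{s(t^0)^2}{2}\Big)\in[1,\infty]. \tag{2}$$

It does not change under similarities. If $x^0=0$, $t^0=1$ and $s>0$, the expectation in (2) equals
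$$\Big(\frac s{2\pi}\Big)^{n/2}\int_{\mathbb R^n}\exp\Big(-s\Big[f(p)+\frac{(\|p\|-1)^2}{2}\Big]\Big)\,dp. \tag{3}$$
This is a relative of the Wills functional, or Gaussian Shtarkov integral [10].

The main subroutine is an importance-sampling particle filter of a standard type [11]. Its particles are query vectors. Its analysis follows a Brownian motion with drift towards an unknown point of $A$, as in stochastic localization [12]. Put
$$\beta=2^{-33}\varepsilon^8n^{-2},\qquad \eta=\frac1{16n},$$
$$s_0=0,\qquad s_k=\frac{(1+\eta)^{k-1}}{16}\quad(k\geqslant1),\qquad \Delta_k=s_{k+1}-s_k.$$

**Procedure 1.** The input is a trial center $x$ and an integer $\Gamma\geqslant2$. Let $K$ be the first index with $s_K\geqslant2\ln(2\Gamma)/\beta$, and let $\nu=120K\Gamma$. We construct finitely supported measures $\pi_0,\dots,\pi_K$ and query all their atoms. Denote
$$Z_k(z)=\int e^{h^z(y)}\,d\pi_k(y).$$
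The measure $\pi_0$ is the unit mass at zero. The measure $\pi_{k+1}$ has $\nu$ atoms, each generated independently as follows.

1) Draw $y$ from the probability measure $e^{h^x}\pi_k/Z_k(x)$, and put $w=v(y)-x$.

2) Place the atom at $y'=y+\Delta_kw+\sqrt{\Delta_k}\,g$, with a fresh $g$.

3) Give it the mass $\omega'=\nu^{-1}Z_k(x)\exp\big(-(y',w)+\Delta_k\|w\|^2/2\big)$.

The output is the explicitly known convex function
$$\Phi(z)=\max_{1\leqslant k\leqslant K}\frac2{s_k}\ln\frac{Z_k(z)}{\Gamma}. \tag{4}$$

**Lemma 1.** *For all $A$, $x$ and $\Gamma$, the following statements hold.*

*(a) For each fixed $z$, $\ \mathsf P\{\Phi(z)>(t^0+\|z-x^0\|)^2\}\leqslant K\Lambda/\Gamma$.*

*(b) $\mathsf P\{\Phi(x)+\beta<R(x)^2\}\leqslant1/10$.*

*(c) Let $\Gamma\geqslant12K\Lambda$ and $\|x-x^0\|^2\leqslant6\beta$, and let $u$ be a contact point. With probability at least $1/2$, some query returns a point within distance $\varepsilon^2/8$ of $u$.*

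Part (b) does not involve $\Lambda$. It bounds $R(x)$ from above even when there are too few particles to find the point of $A$ farthest from $x$. Part (a) does not involve $x$. It says that, once $\Gamma$ is large enough, $\Phi$ is unlikely to overestimate near the true center. So a large value of $\Phi(x)$ yields a useful cut whether or not it is accurate. We feed these cuts to the center of gravity method [13].

**Algorithm 1.** The input is $\varepsilon\in(0,1]$ and $\delta\in(0,1/4]$. Let $T=\lceil3n\ln(6/\beta)\rceil$. Perform stages with $\Gamma=2,4,8,\dots$ At the start of a stage, set $G=B_3(0)$ and $m=\lceil\log_2((n+1)T\Gamma/\delta)\rceil$. Then repeat the following steps $T$ times.

1) Let $x$ be the center of gravity of $G$. Run Procedure 1 independently $m$ times, and let $\Psi$ be the maximum of the resulting functions (4).

2) Let $t_*$ be the Chebyshev radius of the finite set of all points returned so far, and put $t=(t_*^2+\varepsilon^2)^{1/2}$. If $\Psi(x)+\beta\leqslant t^2$, output $(x,t)$ and stop.

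3) Take a subgradient $a$ of $\Psi$ at $x$. If it is zero, replace it by any nonzero vector. Replace $G$ by $\{z\in G\mid(a,z-x)\leqslant0\}$.

**Theorem 1.** *For every compact convex $A\subset B_2(0)$, Algorithm 1 stops almost surely and returns an $\varepsilon$-solution with probability at least $1-\delta$. Its expected number of queries is at most*
$$C\,\Lambda\,n^5\ln^7\frac{n\Lambda}{\varepsilon\delta}, \tag{5}$$
*where $C$ is an absolute constant.*

In particular, the algorithm is reliable. It needs no estimate of $\Lambda$ and no assumption on the number of contact points.

## 3. CURVED CONTACTS AND HULLS OF ELLIPSOIDS

In this section $x^0=0$ and $t^0=1$. Let $E\subset B_1(0)$ be a full-dimensional ellipsoid containing a unit vector $e$, and put $f_E(p)=\|p\|-h_E(p)$. The *gap Hessian* $H$ of $E$ at $e$ is the Hessian at zero of the function $q\mapsto f_E(e+q)$ on $e^\perp$. Its eigenvalues are $1-r_i$, where $r_i$ are the principal radii of curvature of $E$ at $e$.

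**Definition 2.** Let $0<\theta\leqslant1/2$. The pair $(E,e)$ is *$\theta$-regular* if all semiaxes of $E$ and all eigenvalues of $H$ are at least $\theta$.

The next lemma shows that curvature can conceal a point lying outside the unit ball.

**Lemma 2.** *Let $(E,e)$ be $\theta$-regular, and let $0<d\leqslant d_0=2^{-12}\theta^8/n$. Take a centered Gaussian vector $y\in e^\perp$ with covariance proportional to $H^{-1}-I$ and with $\mathsf E\|y\|^2=d^2$. Condition it on $d/4\leqslant\|y\|\leqslant4d$, and put*
$$u=\big(1-\|y\|^2/2\big)e+y,\qquad\text{so that}\quad\|u\|^2=1+\|y\|^4/4. \tag{6}$$
*Then, for each fixed $p$,*
$$\mathsf P\{(p,u)>h_E(p)\}\leqslant4\sqrt{\det H}.$$
*This probability is zero unless $p$ is a positive multiple of $e+q$, where $q\perp e$ and $d/8<\|q\|\leqslant16d/\theta^2$.*

For pairs $(E_1,e_1),\dots,(E_N,e_N)$ with gap Hessians $H_j$, denote
$$D=\sum_{j=1}^N(\det H_j)^{-1/2}.$$

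**Theorem 2.** *Let $A$ have Chebyshev ball $B_1(0)$ and contain ellipsoids $E_1,\dots,E_N$. Suppose that the pairs $(E_j,e_j)$ are $\theta$-regular and that $\|e_i-e_j\|\geqslant\theta$ for $i\ne j$. If $\varepsilon\leqslant(\theta/n)^{100}$, then every reliable algorithm makes, on this particular set $A$, an expected number of queries at least*
$$\frac{D}{600}\cdot\frac{\ln(1/\varepsilon)}{\ln(1/\theta)}. \tag{7}$$

The bound applies even to a reliable algorithm designed specially for $A$. It also shows that the cost grows at least linearly in the number of correct digits. This is consistent with the quadratic convergence in [1], because the algorithm there relies on its assumptions about $A$ and does not verify that its ball contains $A$.

For hulls of ellipsoids there is a corresponding upper bound.

**Theorem 3.** *Let $A=\mathrm{conv}(E_1\cup\dots\cup E_N)$ have Chebyshev ball $B_1(0)$, where each $E_j$ is a full-dimensional ellipsoid containing a unit vector $e_j$. Suppose that, for some $\mu>0$,*
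$$f_{E_j}(p)\geqslant\mu\|p-e_j\|^2\quad\text{for all } j\text{ and all unit }p. \tag{8}$$
*Then $\Lambda(A)\leqslant D/\sqrt{2\mu}$.*

Condition (8) is a global form, for each piece, of the quadratic growth assumed in [1, Theorem 1]. Suppose the hypotheses of both theorems hold, and take $\delta=1/4$. Then the cost of Algorithm 1 on $A$ exceeds that of the best reliable algorithm for $A$ by a factor of at most
$$\mu^{-1/2}\,\mathrm{poly}\Big(n,\ \ln\frac{N}{\mu\varepsilon}\Big).$$
By comparison, $D$ itself can be as large as $N(2\mu)^{-(n-1)/2}$, as it is for balls.

## 4. PERTURBED SIMPLICES

Theorem 2 concerns algorithms that work for all sets. An algorithm that is promised a perturbed simplex might do better, since it may stop once it has found $n+1$ contacts. We show that the promise does not change the exponential term.

**Definition 3.** For $0<\rho<1$, the class $\mathcal S(n,\rho)$ consists of the sets $A\subset B_2(0)$ with two properties:

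1) $A$ is the convex hull of $n+1$ sets that are $r$-strongly convex for some $r\leqslant\rho t^0$.

2) The function $f$ has exactly $n+1$ local minima on the unit sphere. It vanishes at all of them, and zero is interior to their convex hull.

Thus every member satisfies both the standing assumption of [1] and the hypotheses of [1, Theorem 2].

**Theorem 4.** *Let $n\geqslant3$ and $0<\rho<1$.*

*(a) If $A$ is the convex hull of $N$ sets that are $r$-strongly convex, $0<r\leqslant\rho t^0$, then*
$$\Lambda(A)\leqslant N(1-\rho)^{-(n-1)/2}.$$

*(b) Let $\theta=\min(\rho,1-\rho)$ and $\varepsilon\leqslant(\theta/n)^{100}$. Suppose an algorithm returns an $\varepsilon$-solution with probability at least $3/4$ for every member of $\mathcal S(n,\rho)$. Then, on some member, its expected number of queries is at least*
$$\frac1{1500}(1-\rho)^{-(n-1)/2}.$$

**Corollary 1.** *The classes $\mathcal S(n,\rho_n)$ admit an algorithm with success probability $3/4$ and an expected number of queries polynomial in $n$ and $\ln(1/\varepsilon)$ if and only if $\rho_n=O(\ln n/n)$.*

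For $n=100$, the quantity $(1-\rho)^{-(n-1)/2}$ is about $180$ at $\rho=0.1$ and about $8\cdot10^{14}$ at $\rho=0.5$. The local convergence in [1] is quadratic in both cases.

## 5. CONCLUSION

The Chebyshev ball of a compact convex set can be found, and verified with high probability, using a number of queries nearly linear in its Laplace mass. For hulls of touching ellipsoids and for perturbed simplices, the two curved families considered in [1], the exponential part of this cost is optimal at high accuracy. It is determined by the curvature at the contact points.

The results concern covering by a Euclidean ball, and we do not treat the general covering bodies of [1]. We do not claim that $\Lambda(A)$ is a lower bound for every $A$. The polynomial factors and the accuracy thresholds have not been optimized, and the algorithm has not been tested numerically.

## APPENDIX

**Proof of Lemma 1.**

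1) *Unbiasedness.* Let $\varphi\geqslant0$ be measurable. Since $(y,w)=h^x(y)$, a shift of the Gaussian variable gives
$$\mathsf E[\omega'\varphi(y')\mid \pi_k,y]=\nu^{-1}Z_k(x)e^{-h^x(y)}\,\mathsf E_g\,\varphi(y+\sqrt{\Delta_k}\,g).$$
Averaging over $y$ and summing over the atoms, we get
$$\mathsf E\Big[\int\varphi\,d\pi_{k+1}\ \Big|\ \pi_0,\dots,\pi_k\Big]=\int\mathsf E_g\,\varphi(y+\sqrt{\Delta_k}\,g)\,d\pi_k(y). \tag{A.1}$$
By induction, $\mathsf E\int\varphi\,d\pi_k=\mathsf E\varphi(\sqrt{s_k}\,g)$.

Put $s=s_k$ and $a=z-x^0$. Shifting the Gaussian variable again and using that $h^{x^0}$ is $t^0$-Lipschitz, we obtain
$$\mathsf EZ_k(z)=e^{s\|a\|^2/2}\,\mathsf E\exp h^{x^0}(\sqrt s\,g-sa)\leqslant\Lambda\, e^{s(t^0+\|a\|)^2/2}. \tag{A.2}$$
Markov's inequality and a union bound over $k$ prove (a).

2) *A martingale.* Fix $u\in A$. Put $\bar u=u-x$, $\ b=R(x)^2-\|\bar u\|^2$, and $L_k(y)=\exp((\bar u,y)-s_k\|\bar u\|^2/2)$. Define
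$$X_k=\int L_k\,d\pi_k,\qquad Y_k=\int L_k(y)\,e^{\Delta_k\|u-v(y)\|^2}d\pi_k(y),\qquad \zeta_k=Z_k(x)e^{-s_k\|\bar u\|^2/2}.$$
We have $X_k\leqslant\zeta_k$, because $(\bar u,y)\leqslant h^x(y)$. By (A.1), $X_k$ is a martingale with $X_0=1$.

With $v=v(y)$, the contribution of one new atom to $X_{k+1}$ is
$$\omega'L_{k+1}(y')=\frac{\zeta_k}{\nu}\,e^{(y,u-v)}\exp\Big(\sqrt{\Delta_k}\,(g,u-v)-\frac{\Delta_k}2\|u-v\|^2\Big).$$
Since $(y,u-v)\leqslant0$, its second moment given $y$ is at most $(\zeta_k/\nu)^2e^{(y,u-v)}e^{\Delta_k\|u-v\|^2}$. The average of this bound over $y$ is $\zeta_kY_k/\nu^2$. The new atoms are conditionally independent, so
$$\mathrm{Var}(X_{k+1}\mid\pi_0,\dots,\pi_k)\leqslant\zeta_kY_k/\nu. \tag{A.3}$$

3) *If $s_kb\leqslant2$, then $\mathsf EY_k\leqslant3$.* For $k=0$ this follows from $\Delta_0=1/16$ and $\|u-v\|\leqslant4$. Let $k\geqslant1$ and $s=s_k$. By item 1,
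$$\mathsf EY_k=\mathsf E\,e^{\eta s\|u-v\|^2},\qquad\text{where } v=v(s\bar u+\sqrt s\,g).$$
The optimality of $v$ gives $s(\bar u,u-v)\leqslant\sqrt s\,\|g\|\,\|u-v\|$. Also,
$$\|u-v\|^2=2(\bar u,u-v)+\|v-x\|^2-\|\bar u\|^2\leqslant2(\bar u,u-v)+b.$$
Hence $s\|u-v\|^2\leqslant2\|g\|\sqrt s\,\|u-v\|+sb$, which implies $s\|u-v\|^2\leqslant4\|g\|^2+2sb$. Therefore
$$\mathsf EY_k\leqslant(1-8\eta)^{-n/2}e^{4\eta}\leqslant\sqrt2\,e^{1/4}<3.$$

4) *Stopping.* Let $\tau\geqslant1$ be the first index with $\zeta_\tau>\Gamma$, or $\infty$ if there is none. Suppose $l\leqslant K$ and $s_lb\leqslant2$. By (A.3) and item 3,
$$\mathsf E(X_{\min(l,\tau)}-1)^2\leqslant3K\Gamma/\nu=1/40.$$
Chebyshev's inequality gives
$$\mathsf P\{X_{\min(l,\tau)}<1/2\}\leqslant1/10. \tag{A.4}$$

5) *Proof of (b).* Take $u$ farthest from $x$, so that $b=0$, and take $l=K$. If $\tau\leqslant K$, the term $k=\tau$ in (4) gives $\Phi(x)>R(x)^2$. If $\tau>K$ and $X_K\geqslant1/2$, then $\zeta_K\geqslant1/2$, and
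$$\Phi(x)\geqslant R(x)^2-2\ln(2\Gamma)/s_K\geqslant R(x)^2-\beta.$$
By (A.4), the remaining case has probability at most $1/10$.

6) *Proof of (c).* Let $l$ be the first index with $s_l\geqslant2^{12}n\varepsilon^{-4}$. Then $l\leqslant K$, $\ s_l\leqslant2^{13}n\varepsilon^{-4}$, and $\Delta_l\geqslant256\varepsilon^{-4}$. Put $\kappa=\|x-x^0\|\leqslant2^{-15}\varepsilon^4/n$. Since $u$ is a contact point and $t^0\leqslant2$,
$$b\leqslant(t^0+\kappa)^2-\|\bar u\|^2\leqslant4t^0\kappa\leqslant2/s_l.$$
Together with (A.2), this gives $\mathsf E\zeta_k\leqslant3\Lambda$ for $k\leqslant l$. So $\mathsf P\{\tau\leqslant l\}\leqslant1/4$. By item 3, $\mathsf P\{Y_l>27\}\leqslant1/9$.

In view of (A.4), we have $Y_l\leqslant54X_l$ with probability at least $1-\frac14-\frac19-\frac1{10}>\frac12$. In that case some atom $y$ of $\pi_l$ satisfies $\Delta_l\|u-v(y)\|^2\leqslant\ln54<4$, and so $\|u-v(y)\|\leqslant\varepsilon^2/8$. ∎

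**Proof of Theorem 1.**

1) *Correctness.* We always have $t_*\leqslant t^0$. So the output can fail to be an $\varepsilon$-solution only if $\Psi(x)+\beta<R(x)^2$ at some iteration. By Lemma 1(b), this has conditional probability at most $10^{-m}\leqslant\delta/(T\Gamma)$ at each iteration. The sum over all iterations of all stages is at most $\delta$.

2) *A stage with*
$$\Gamma\geqslant12\,TmK\Lambda \tag{A.5}$$
*stops with probability at least $3/4$, whatever happened before it.* For the analysis, let the stage run through all $T$ iterations. Call $z\in B_\beta(x^0)$ good if $\Psi(z)\leqslant(t^0+\beta)^2$ at every iteration. Consider three events.

- Good points fill at least half of the volume of $B_\beta(x^0)$. By Lemma 1(a), Fubini's theorem and Markov's inequality, this fails with probability at most $2TmK\Lambda/\Gamma\leqslant1/6$.
- At every iteration, $R(x)^2\leqslant\Psi(x)+\beta$. This fails with probability at most $\delta/\Gamma$.
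- Every iteration with $\|x-x^0\|^2\leqslant6\beta$ returns a point within $\varepsilon^2/8$ of each $u_i$ in (1). By Lemma 1(c), this fails with probability at most $T(n+1)2^{-m}\leqslant\delta/\Gamma$.

With probability at least $3/4$, all three events occur. Assume that they do.

By Grünbaum's theorem [14], a half-space whose boundary passes through the center of gravity of a convex body contains at most the fraction $1-1/e$ of its volume. Hence the final $G$ has volume at most that of a ball of radius $\beta/2$. So some iteration cuts off a good point $z$. At that iteration, convexity gives
$$\Psi(x)\leqslant\Psi(z)\leqslant(t^0)^2+5\beta.$$
The second event and (1) imply $\|x-x^0\|^2\leqslant6\beta$. The third event and (1) then imply $t_*\geqslant t^0-\varepsilon^2/8$, so $t_*^2\geqslant(t^0)^2-\varepsilon^2/2$. Thus
$$t^2\geqslant(t^0)^2+\varepsilon^2/2\geqslant\Psi(x)+\beta,$$
and the stopping condition holds.

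3) *The number of queries.* Let $\Lambda<\infty$ and $\ell=\ln(n\Lambda/(\varepsilon\delta))$. At the stage $\Gamma=2^j$ we have
$$T=O(n\ell),\qquad m=O(\ell+j),\qquad K=O(n(\ell+j)).$$
This stage makes at most $Tm(K\nu+1)=O(2^jn^3(\ell+j)^4)$ queries. Condition (A.5) holds for all $j\geqslant j_0$, where $2^{j_0}=O(\Lambda n^2\ell^3)$ and $j_0=O(\ell)$. Stage $j_0+i$ is reached with probability at most $4^{-i}$. Summation gives (5).

4) *Termination when $\Lambda=\infty$.* Within one stage, we used (2) only for $s\leqslant s_K$. Put $a=t^0\sqrt s$. The inequality $2a\|g\|\leqslant a^2\|g\|^2/(1+a^2)+1+a^2$ shows that the expectation in (2) is at most $\sqrt e\,(1+4s)^{n/2}$. For fixed $n$ and $\varepsilon$ we have $s_K=O(j)$. So $\Lambda$ may be replaced in (A.5) by a polynomial in $j$, and item 2 applies to all sufficiently late stages. ∎

In the next three proofs we write $E=c+MB_1(0)$, with $M$ symmetric and positive definite, and put $\lambda=\|Me\|$. Then $\|M\|\leqslant1$ and $h_E(p)=(c,p)+\|Mp\|$. The support point of $E$ in the direction $e$ is $e$ itself, so $c=e-M^2e/\lambda$. Consequently,
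$$h_E(p)-(p,e)=\|Mp\|-(Mp,Me)/\lambda. \tag{A.6}$$
Differentiating twice, we find $H=I-Q$, where the positive definite operator $Q$ on $e^\perp$ is given by
$$\lambda(Qq,q)=\|Mq\|^2-(Mq,Me)^2/\lambda^2.$$

**Proof of Lemma 2.**

1) *Localization.* Let $p$ be a unit vector. For $a,a'>0$ we have $\|ap-a'e\|^2\geqslant aa'\|p-e\|^2$. Thus (A.6) gives
$$h_E(p)-(p,e)=\frac{\|Mp\|}2\Big\|M\Big(\frac p{\|Mp\|}-\frac e\lambda\Big)\Big\|^2\geqslant\frac{\theta^2}2\|p-e\|^2.$$
Suppose $(p,u)>h_E(p)$. Since $(e,u-e)\leqslant0$ and $\|u-e\|\leqslant\frac32\|y\|$, we have $(p,u-e)\leqslant\frac32\|y\|\,\|p-e\|$. Hence $\|p-e\|\leqslant3\|y\|/\theta^2\leqslant1/4$. So $p$ is a positive multiple of $e+q$, where $q\perp e$ and
$$\|q\|\leqslant4\|y\|/\theta^2\leqslant16d/\theta^2.$$
By homogeneity, the supposed inequality reads
$$(q,y)-\|y\|^2/2>h_E(e+q)-1\geqslant0. \tag{A.7}$$
It follows that $\|q\|>\|y\|/2\geqslant d/8$. This proves the last assertion of the lemma.

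2) *A quadratic bound.* By (A.6),
$$h_E(e+q)-1=\frac{\lambda(Qq,q)}{\|M(e+q)\|+(M(e+q),Me)/\lambda}\geqslant\frac{(Qq,q)}{2(1+\|q\|/\theta)}\geqslant\frac{(Qq,q)}2-\frac{\|q\|^3}{2\theta}.$$
Here we used $\lambda\geqslant\theta$ and $Q\preceq I$. So (A.7) implies
$$\|y-q\|^2<(Hq,q)+\|q\|^3/\theta. \tag{A.8}$$

3) *The probability of (A.8).* Before conditioning, $y$ has covariance $\sigma^2(H^{-1}-I)$ with $\sigma^2\geqslant d^2\theta/n$. A Gaussian integration gives
$$\mathsf E\exp\Big(-\frac{\|y-q\|^2}{2\sigma^2}\Big)=\sqrt{\det H}\,\exp\Big(-\frac{(Hq,q)}{2\sigma^2}\Big).$$
For $\|q\|\leqslant16d/\theta^2$ we have $\|q\|^3/(2\theta\sigma^2)\leqslant2^{11}dn/\theta^8\leqslant1/2$. By Markov's inequality, (A.8) has probability at most $2\sqrt{\det H}$ before conditioning.

4) *The conditioning.* We have $\mathsf P\{\|y\|>4d\}\leqslant1/16$. Let $a_i$ be the eigenvalues of the covariance of $y/d$. Their sum is $1$, so
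$$\mathsf E\exp\Big(-\frac{15\|y\|^2}{2d^2}\Big)=\prod_i(1+15a_i)^{-1/2}\leqslant\frac14.$$
Hence $\mathsf P\{\|y\|<d/4\}\leqslant\frac14\exp(15/32)<7/16$. The conditioning event therefore has probability greater than $1/2$, which finishes the proof. ∎

**Proof of Theorem 2.** Put $d_k=d_0(\theta^2/128)^k$, and let $J$ be the number of $k\geqslant0$ with $d_k^4\geqslant2^{14}\varepsilon$. The hypothesis implies $\varepsilon\leqslant(2^{-14}d_0^4)^2$. Also $128/\theta^2\leqslant\theta^{-9}$. Therefore
$$J\geqslant\frac{\ln(1/\varepsilon)}{72\ln(1/\theta)}.$$

Choose a pair $(j,k)$, $0\leqslant k<J$, with probability $(\det H_j)^{-1/2}/(JD)$. Then draw $u$ as in Lemma 2 for $(E_j,e_j)$ and $d=d_k$. Say that a query $p$ *sees* $u$ if $(p,u)>h_A(p)$.

The sets of queries allowed by the last assertion of Lemma 2 are disjoint for different pairs $(j,k)$. Indeed, for fixed $j$ the intervals $(d_k/8,\,16d_k/\theta^2]$ are disjoint, and all allowed unit vectors are at distance less than $\theta/2$ from $e_j$. Since $h_A\geqslant h_{E_j}$, any fixed query sees $u$ with probability at most $4/(JD)$.

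Let $A_u=\mathrm{conv}(A\cup\{u\})\subset B_2(0)$. Its black box returns $u$ for queries that see $u$, and otherwise answers as the black box of $A$ does. Run the algorithm on $A$ and on $A_u$ with the same random choices, independent of $u$. If $\mathcal Q$ is its expected number of queries on $A$, the two runs differ with probability at most $4\mathcal Q/(JD)$.

With probability at least $3/4$, the run on $A$ returns a ball contained in $B_{1+2\varepsilon}(0)$. This ball misses $u$, because (6) gives $\|u\|^2\geqslant1+16\varepsilon$. So the run on $A_u$ fails with probability at least $3/4-4\mathcal Q/(JD)$. Reliability forces $\mathcal Q\geqslant JD/8$, which implies (7). ∎

**Proof of Theorem 3.** Since $h_A=\max_jh_{E_j}$, the integral (3) is at most the sum of the same integrals with $f_{E_j}$ in place of $f$. Consider one ellipsoid, and put $W=I-M^2/\lambda$. Then $c=We$ and $(We,e)=1-\lambda$. Expanding both sides verifies the identity
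$$f_E(p)+\frac{(\|p\|-1)^2}2=\frac{(W(p-e),p-e)}2+\frac{(\|Mp\|-\lambda)^2}{2\lambda}. \tag{A.9}$$
Taking Hessians at $p=e$ gives
$$H\oplus1=W+\lambda^{-3}(M^2e)(M^2e)^T, \tag{A.10}$$
where the direct sum refers to $\mathbb R^n=e^\perp\oplus\mathbb Re$.

Let $\gamma$ be the least eigenvalue of $W$, and let $w$ be a corresponding unit eigenvector. It is also an eigenvector of $M$. We claim that $\gamma\geqslant2\mu$.

- If $(w,e)\neq0$, the unit vector $p=e-2(e,w)w\ne e$ satisfies $\|Mp\|=\lambda$. Then (A.9) gives $f_E(p)=\gamma\|p-e\|^2/2$, and the claim follows from (8).
- If $(w,e)=0$, then $(M^2e,w)=0$. So (A.10) gives $\gamma=(Hw,w)$, which is at least $2\mu$ by (8).

The $n-1$ smallest eigenvalues of $H\oplus1$ are those of $H$. By interlacing for the rank-one perturbation (A.10), they do not exceed the respective $n-1$ largest eigenvalues of $W$. Hence $\det W\geqslant2\mu\det H$.

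Finally, drop the last term of (A.9). The integral for $E$ is then at most $(\det W)^{-1/2}\leqslant(2\mu\det H)^{-1/2}$. Summing over the ellipsoids gives the result. ∎

**Proof of Theorem 4(a).** By similarity, assume $x^0=0$ and $t^0=1$. We use the supporting ball property [15]: if $C$ is $r$-strongly convex and $a$ maximizes $(e,\cdot)$ over $C$ for a unit vector $e$, then $C\subset B_r(a-re)$.

Let $C$ be one of the $N$ pieces, and let $a$ be a point of $C$ of largest norm. If $\|a\|\leqslant r$, then $C\subset B_r(0)$. Otherwise apply the property with $e=a/\|a\|$. In both cases $C\subset B_r(c)$ with $\|c\|\leqslant1-r$.

Let $\psi(\kappa)$ be the average of $\exp(\kappa(p_1-1))$ over unit vectors $p$. Up to a positive constant factor,
$$\kappa^{(n-1)/2}\psi(\kappa)=\int_0^{2\kappa}\exp(-z)\,\big(z(2-z/\kappa)\big)^{(n-3)/2}dz.$$
For $n\geqslant3$ this is nondecreasing in $\kappa$. Thus $\psi((1-r)\kappa)\leqslant(1-r)^{-(n-1)/2}\psi(\kappa)$.

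Now put $\kappa=\sqrt s\,\|g\|$. The spherical average of $\exp(\kappa(c,p))$ increases with $\|c\|$. Conditioning on $\|g\|$, we obtain
$$\mathsf E\exp h_C(\sqrt s\,g)\leqslant\mathsf E\big[\exp(\kappa)\,\psi((1-r)\kappa)\big]\leqslant(1-r)^{-(n-1)/2}\,\mathsf E\big[\exp(\kappa)\,\psi(\kappa)\big].$$
The last expectation equals $\mathsf E\exp(\sqrt s\,g_1)=\exp(s/2)$. It remains to sum over the pieces and use $r\leqslant\rho$. ∎

**Proof of Theorem 4(b).**

1) *The instances.* Fix a unit vector $e_0$. Let $e_1,\dots,e_n$ be the vertices of a regular simplex inscribed in the unit sphere of $e_0^\perp$. Let $A_0$ be the convex hull of the balls $E_j=B_\rho((1-\rho)e_j)$. The pair $(E_1,e_1)$ is $\theta$-regular, with $H=(1-\rho)I$. Draw $y$ and $u$ as in Lemma 2 for this pair, with $d=d_0$, and put $b=(y,e_0)=(u,e_0)$.

The direction of $y$ is uniform in $e_1^\perp$. So $b^2/\|y\|^2$ has mean $1/(n-1)$ and second moment at most $3/(n-1)^2$. By the Paley–Zygmund inequality, the event $b^2\geqslant\|y\|^2/(4n)$ has probability at least $3/16$. Condition on this event. The sign of $b$ remains symmetric, and for each fixed $p$,
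$$\mathsf P\{(p,u)>h_{A_0}(p)\}\leqslant22(1-\rho)^{(n-1)/2}. \tag{A.11}$$
Let $A_u=\mathrm{conv}(A_0\cup\{u\})$.

2) *The Chebyshev ball of $A_u$.* Suppose $b>0$; the other case is its mirror image. For $\xi\geqslant0$, the ball with center $\xi e_0$ and radius
$$t(\xi)=\rho+\sqrt{(1-\rho)^2+\xi^2}$$
contains every $E_j$ and touches each of them. We have $1+\xi^2\leqslant t(\xi)^2\leqslant1+\xi^2+2\xi$, while
$$\|u-\xi e_0\|^2=1+\xi^2+\|y\|^4/4-2b\xi.$$
By continuity, $\|u-\xi e_0\|=t(\xi)$ for some $\xi>0$. Since $b\leqslant1$, this $\xi$ satisfies
$$\frac{\|y\|^4}{16}\leqslant\xi\leqslant\frac{\|y\|^4}{8b}.$$
In particular, $\xi\geqslant2^{-12}d_0^4>\varepsilon$ and $\xi/b\leqslant8nd_0^2$.

Write
$$\xi e_0=\frac\xi b\,u+\Big(1-\frac\xi b\Big)w,\qquad w=-\frac{\xi}{b-\xi}(u-be_0)\in e_0^\perp.$$
Then $\|w\|\leqslant32nd_0^2<(1-\rho)/(n-1)$. The right-hand side is the inradius of the simplex with vertices $(1-\rho)e_j$. Hence $\xi e_0$ is interior to the simplex with vertices $u,(1-\rho)e_1,\dots,(1-\rho)e_n$.

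It follows that zero is interior to the convex hull of the $n+1$ contact directions. So $B_{t(\xi)}(\xi e_0)$ is the Chebyshev ball of $A_u$.

3) *Membership in the class.* The balls $E_j$ and the set $\{u\}$ are $\rho$-strongly convex, and $t^0\geqslant1$. On the unit sphere, $f$ is the minimum of $n+1$ nonconstant affine functions. Each of them has a single local minimum on the sphere, namely its contact direction, where it vanishes. A local minimum of $f$ is a local minimum of one of these functions. Thus $A_u\in\mathcal S(n,\rho)$.

4) *The lower bound.* Suppose the expected number of queries is at most $\mathcal Q$ on every member of the class. Interrupt the algorithm, with an arbitrary output, if it tries to make more than $8\mathcal Q$ queries. It still succeeds on each member with probability at least $5/8$.

Run the interrupted algorithm on $A_0$ and on $A_u$, coupled as in the proof of Theorem 2. The center $x$ returned for $A_0$ is independent of $u$. So $b\cdot(x,e_0)\leqslant0$ with probability at least $1/2$. In that case $x$ is at distance at least $\xi>\varepsilon$ from the Chebyshev center of $A_u$. By (A.11), the two runs differ with probability at most $176\,\mathcal Q(1-\rho)^{(n-1)/2}$. Therefore
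$$\frac58\leqslant\frac12+176\,\mathcal Q(1-\rho)^{(n-1)/2},$$
which proves the claim. ∎

**Proof of Corollary 1.** If $\rho_n=O(\ln n/n)$, Theorems 1 and 4(a) give a polynomial bound.

Conversely, put $\rho=\min(\rho_n,1/2)$, so that $\mathcal S(n,\rho)\subset\mathcal S(n,\rho_n)$. Only the indices $n$ with $\rho\geqslant1/n$ need to be considered. For these, Theorem 4(b) applies with $\varepsilon=n^{-200}$ and gives the lower bound $\exp(\rho(n-1)/2)/1500$. This is polynomially bounded only if $\rho=O(\ln n/n)$, and then $\rho=\rho_n$ for all large $n$. ∎
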